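\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\mem}{mem}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\R}{\mathbb R}
\newcommand{\iu}{\mathrm i}
\newcommand{\calO}{\mathcal O}
\newcommand{\calU}{\mathcal U}
\newcommand{\calV}{\mathcal V}
\newcommand{\calW}{\mathcal W}

\title{Low-rank structure of spectral projectors of banded matrices\\ beyond the spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known a priori bounds on the off-diagonal singular values of a spectral projector of a symmetric banded matrix deteriorate with the logarithm of the spectral gap. We show that the gap can be replaced by a geometric mean of distances from the eigenvalues to the splitting point. This costs a factor of two in the decay rate, and we prove that the factor is unavoidable. If the outermost diagonal of an $n\times n$ matrix of bandwidth $b$ is bounded away from zero relative to the norm, the off-diagonal $\epsilon$-ranks are therefore $\calO(\sqrt{bn\log(4/\epsilon)})$, however small the gap. Tridiagonal matrices with entries $0,1,2$ attain the order $\sqrt n$. For this class, at fixed bandwidth and accuracy, the projector has a hierarchically semiseparable approximation that needs $\calO(n\log n\log\log n)$ memory. For an arbitrary symmetric banded matrix of norm at most one, $\calO(n)$ memory suffices for all splitting points outside a set of prescribed small measure.
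\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric with bandwidth $b$, and let $\mu\in\R$ not be an eigenvalue of $A$. We ask how well the spectral projector $\Pi_{<\mu}(A)$ belonging to the eigenvalues below $\mu$ can be compressed. Our interest is in the case where the relative gap
\[
\gap=\min_i|\lambda_i-\mu|\,\big/\,\max_i|\lambda_i-\mu|
\]
tends to zero as $n$ grows, possibly at an exponential rate.

This case occurs in electronic structure calculations, where the projector is the density matrix at zero temperature and the gap of a metal closes with increasing system size. It also occurs in spectral divide-and-conquer eigensolvers, which have to split a dense spectrum. The bandwidth that is known to suffice for a banded approximation of the projector grows like $1/\gap$; see~\cite{BBR}, and~\cite{BR} for refinements.

Hierarchical low-rank formats, used for this problem in~\cite{BCM}, are much less sensitive. Kressner and \v{S}u\v{s}njara~\cite[Theorem~6]{KS} proved that every off-diagonal block satisfies
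\begin{equation}\label{eq:KS}
\sigma_{2mb+1}\big(\Pi_{<\mu}(A)|_{\off}\big)\le 2\exp\bigg(-\frac{\pi^2m}{4\log(4\,\gap^{-1/4}+2)}\bigg),
\end{equation}
and deduced a memory bound for the HODLR format that is essentially proportional to $|\log\gap|$. With the estimates of Beckermann and Townsend~\cite{BT} for Zolotarev numbers, the denominator in~\eqref{eq:KS} can be lowered to $\log(4/\gap)$. Later work treats low-rank updates of the sign function~\cite{BCKS}, divide-and-conquer methods~\cite{CKM}, and the hierarchically semiseparable (HSS) format~\cite{CKR}. These analyses also rest on rational approximation over intervals that contain the spectrum, and so they retain the dependence on the gap. For an exponentially small gap they only guarantee ranks of order $n$.

Several related results concern problems without a gap. The singular values of blocks of Toeplitz projectors are bounded in~\cite{KRD,GHM}, and multiscale approximations of certain translation invariant metals are constructed in~\cite{HSW}. Closest to our technique is a theorem of Bravyi and Gosset~\cite[Theorem~2]{BG} on quantum impurity models. It gives exponential decay for the eigenvalues of a covariance matrix, at a rate determined by the gap of the unperturbed system alone.

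In this paper we bound ranks and memory by \emph{averages} over the spectrum. Order the eigenvalues by increasing distance from $\mu$, skip the first $b$, and let $g_k$ be the geometric mean of $|\lambda_i-\mu|/\|A-\mu I\|_2$ over the next $2k$, where $b+2k\le n$. Our main result, Theorem~\ref{thm:main}, contains~\eqref{eq:KS} and adds the bound
\begin{equation}\label{eq:intro}
\sigma_{k+4b}\big(\Pi_{<\mu}(A)|_{\off}\big)\le 4\exp\bigg(-\frac{\pi^2k}{4b\log(16/g_k)}\bigg).
\end{equation}
The constant in the exponent is optimal. Unlike the gap, $g_k$ is controlled by determinants, and these can often be estimated from the entries of $A$. For instance, if $|a_{i+b,i}|\ge\|A\|_2/\gamma$ for all $i$ and a fixed $\gamma$, then the off-diagonal $\epsilon$-ranks are $\calO(\sqrt{bn\log(4/\epsilon)})$ for \emph{every} $\mu$.

Our second result, Theorem~\ref{thm:memory}, concerns the HSS format with variable ranks. We show that accuracy $\epsilon$ in the spectral norm can be reached with $\calO(bnK_2\log(16/\epsilon))$ memory, where $K_2$ is at most the root mean square of the numbers $\log(16\|A-\mu I\|_2/|\lambda_i-\mu|)$. For every $A$, this quantity is bounded independently of $n$ for most $\mu$. A variant with the arithmetic mean gives almost linear memory for every $\mu$ under the above condition on the outermost diagonal. These are approximation results; we do not propose an algorithm for computing the approximants.

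Section~\ref{sec:prelim} fixes notation and collects the tools. Section~\ref{sec:sv} proves the singular value bounds, and Section~\ref{sec:memory} the memory bounds. Section~\ref{sec:sharp} constructs matrices showing that the exponent in~\eqref{eq:intro} and the order $\sqrt n$ cannot be improved.

\section{Preliminaries}\label{sec:prelim}

Unless a shift is displayed, we take $\mu=0$. Thus $A\in\R^{n\times n}$ is symmetric, nonsingular and $b$-banded with $1\le b<n$, and $\Pi=\Pi_{<0}(A)$. We write $\sigma_i(\cdot)$ for the $i$th largest singular value, which is zero if $i$ exceeds a dimension of the matrix. The $\epsilon$-rank is the number of singular values larger than $\epsilon$.

For an index set $B\subset\{1,\ldots,n\}$ with complement $B^c$, let $\R^B\subset\R^n$ be the space of vectors supported in $B$, and put
\[
A_B=A(B,B),\qquad r_B=\rank A(B^c,B).
\]
We regard $A_B$ as an operator on $\R^B$. If $B$ is an interval then $r_B\le2b$, and $r_B\le b$ if the interval contains $1$ or $n$. An \emph{off-diagonal block} $\Pi|_{\off}$ is any submatrix of $\Pi(B^c,B)$ for an interval of the latter kind. From $\Pi^2=\Pi$ we get
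\begin{equation}\label{eq:cs}
\Pi(B^c,B)^T\,\Pi(B^c,B)=\Pi(B,B)-\Pi(B,B)^2 .
\end{equation}
In particular, $\|\Pi(B^c,B)\|_2\le1/2$.

\subsection{Hierarchical formats}

Whenever we discuss memory, we assume $n=2^p$, as in~\cite{KS}. The \emph{clusters} of level $\ell\in\{0,\ldots,p\}$ are the $n/2^\ell$ consecutive intervals of length $2^\ell$. Each cluster $B$ of positive level is the union of two children $B'$ and $B''$. The HODLR format stores each block $M(B',B'')$ of a symmetric matrix $M$ through its own pair of low-rank factors.

The HSS format uses nested factors; see, e.g.,~\cite{CKR}. Let $U_B$ be an orthonormal basis of the range of $M(B,B^c)$. Then
\[
U_B=\diag(U_{B'},U_{B''})R_B,\qquad M(B',B'')=U_{B'}S_BU_{B''}^T
\]
for suitable matrices $R_B$ and $S_B$. These matrices, the bases on level $0$ and the diagonal of $M$ determine $M$. Hence the memory needed for $M$, and the cost of a matrix-vector product, are at most a constant multiple of
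\[
\mem(M):=n+\sum_{B\text{ cluster}}\big(\rank M(B,B^c)\big)^2 .
\]

\subsection{Zolotarev numbers}

For disjoint compact sets $E,F\subset\R$, the Zolotarev number $Z_m(E,F)$ is the infimum of $\sup_E|r|/\inf_F|r|$ over all rational functions $r$ of type $(m,m)$. We use three facts from~\cite[Theorems~2.1 and~3.3, Corollaries~3.2 and~4.2]{BT}. First, if $\Lambda_1,\Lambda_2$ are symmetric with spectra in $E,F$, and $\rank(\Lambda_1X-X\Lambda_2)\le\rho$, then
\begin{equation}\label{eq:displ}
\sigma_{\rho m+1}(X)\le Z_m(E,F)\,\|X\|_2 .
\end{equation}
Second, for $0<t\le\tau$,
\begin{equation}\label{eq:zsym}
Z_m([t,\tau],[-\tau,-t])\le4\exp\big(-\pi^2m/\log(4\tau/t)\big).
\end{equation}
Third, for $x_1<x_2<x_3<x_4$ the number $Z_m([x_1,x_2],[x_3,x_4])$ is attained by a real rational function and is at most $4\exp(-\pi^2m/\log(16\chi))$, where $\chi=\frac{(x_3-x_1)(x_4-x_2)}{(x_3-x_2)(x_4-x_1)}$.

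For the intervals $[-a,0]$ and $[t,\tau]$ we have $\chi\le\tau/t$, whatever the value of $a>0$. Consequently, there are real polynomials $\varphi,\psi$ of degree at most $m$, without common zeros, such that
\begin{equation}\label{eq:zolo}
|\psi|\le|\varphi|\ \text{ on }[t,\tau],\qquad |\varphi|\le Z|\psi|\ \text{ on }[-a,0],\qquad Z:=4\exp\bigg(-\frac{\pi^2m}{\log(16\tau/t)}\bigg).
\end{equation}
Note that $\varphi$ has no zero in $[t,\tau]$. The degenerate cases are elementary: take $\varphi=\psi=1$ if $m=0$, and take $\varphi=1$ and a large multiple of $x-t$ for $\psi$ if $t=\tau$ and $m\ge1$.

\subsection{Logarithmic means of eigenvalues}

For a symmetric matrix $M$ of order $L$ and $0\le j<L$, let
\[
\kappa_j(M)=\sigma_1(M)/\sigma_{L-j}(M)
\]
be the condition number that remains when the $j$ eigenvalues closest to zero are discarded. We set $\kappa_j(M)=\infty$ if the denominator vanishes. Thus $\kappa_0(A)=1/\gap$. With $d_j=\log(16\kappa_j(A))$, so that $d_0\ge\cdots\ge d_{n-1}=\log16$, we define
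\begin{equation}\label{eq:means}
\Delta_k=\sum_{j=b}^{\min\{b+2k,n\}-1}d_j,\qquad
K_q=K_q(A)=\bigg(\frac1{n-b}\sum_{j=b}^{n-1}d_j^{\,q}\bigg)^{1/q}\quad(q\ge1).
\end{equation}
Clearly $\Delta_k\le nK_1$ and $\log16\le K_q\le\log(16/\gap)$. The next lemma gives bounds that do not involve the gap. The integrality argument in (i) is familiar from~\cite{Lueck}, and (ii) is a finite form of the argument behind the log-H\"older continuity of the density of states~\cite{CS}.

\begin{lemma}\label{lem:means}
Let $A$ be symmetric and $b$-banded.
\begin{enumerate}
\item[(i)] If $A$ is nonsingular, then $K_1(A)\le\log\big(16\|A\|_2/|\det A|^{1/n}\big)$. If it also has integer entries, then $K_1(A)\le\log(16\|A\|_2)$.
\item[(ii)] If $|a_{i+b,i}|\ge\|A\|_2/\gamma>0$ for $i=1,\ldots,n-b$, then $K_1(A-\mu I)\le\log(32\gamma)$ for every $\mu$ with $|\mu|\le\|A\|_2$ that is not an eigenvalue.
\item[(iii)] If $\|A\|_2\le1$ and $0<\delta<1$, then $K_2(A-\mu I)\le2\log(23/\delta)$ for all $\mu\in[-1,1]$ outside a set of Lebesgue measure at most $\delta$.
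\end{enumerate}
\end{lemma}

\begin{proof}
The terms omitted from $K_q$ are the largest ones, so $K_q$ is at most the corresponding mean of $d_0,\ldots,d_{n-1}$. This gives (i), since a nonsingular integer matrix has $|\det A|\ge1$.

For (ii), the submatrix of $A-\mu I$ with rows $b+1,\ldots,n$ and columns $1,\ldots,n-b$ is triangular with diagonal entries $a_{i+b,i}$. Passing to a submatrix does not increase singular values. Hence $\prod_{i\le n-b}\sigma_i(A-\mu I)\ge(\|A\|_2/\gamma)^{n-b}$, and it remains to use $\|A-\mu I\|_2\le2\|A\|_2$.

For (iii), put $x_i=(32/|\lambda_i-\mu|)^{1/2}\ge4$ and $\bar x=\frac1n\sum_ix_i$. The function $\log^2$ is concave on $[4,\infty)$, so
\[
K_2(A-\mu I)^2\le\frac4n\sum_{i=1}^n\log^2x_i\le4\log^2\bar x .
\]
Because $\int_{-1}^1\bar x\,d\mu\le4\sqrt{32}<23$, the set where $\bar x>23/\delta$ has measure at most $\delta$.
\end{proof}

We write $N_M(t)$ for the number of eigenvalues of a symmetric matrix $M$ in $(-t,t)$, and we put $\nu(s)=\#\{j:\ b\le j<n,\ d_j>s\}$. If $\|A\|_2=1$, then
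\begin{equation}\label{eq:nu}
N_A(16e^{-s})\le\nu(s)+b .
\end{equation}

\section{A priori bounds on singular values}\label{sec:sv}

\subsection{Comparison with diagonal blocks}

Instead of approximating the sign function on the spectrum of $A$, we compare $\Pi$ with the spectral projectors of diagonal blocks of $A$. The proof of the following lemma adapts the argument for~\eqref{eq:displ} in~\cite{BT}. As in~\cite{BG}, the coupled matrix need not have a gap. It will be important that the error does not grow with the number of blocks.

\begin{lemma}\label{lem:local}
Let $\mathcal B$ be a family of disjoint index sets, let $m\ge0$ be an integer, and let $0<t\le\tau$ with $\|A_B\|_2\le\tau$ for all $B\in\mathcal B$. Then there are subspaces $\calU_B\subset\R^B$ with
\[
\dim\calU_B\le N_{A_B}(t)+2mr_B
\]
such that every $x=\sum_{B\in\mathcal B}x_B$ with $x_B\in\R^B$ and $x_B\perp\calU_B$ satisfies
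\[
\Big\|\Pi x-\sum_{B\in\mathcal B}\Pi_{<0}(A_B)x_B\Big\|_2\le4\exp\bigg(-\frac{\pi^2m}{\log(16\tau/t)}\bigg)\|x\|_2 .
\]
\end{lemma}

\begin{proof}
Take $\varphi,\psi,Z$ from~\eqref{eq:zolo} with $a=\|A\|_2$. Let $\mathcal H_B^+\subset\R^B$ be the invariant subspace of $A_B$ for the eigenvalues in $[t,\tau]$, and set
\[
\mathcal Y_B=\{y\in\mathcal H_B^+:\ A(B^c,B)A_B^{\,l}y=0\ \text{ for }0\le l<m\},\qquad
\calW_B^+=\varphi(A_B)\mathcal Y_B .
\]
Since $\varphi(A_B)$ is invertible on $\mathcal H_B^+$, the space $\calW_B^+$ has codimension at most $mr_B$ in $\mathcal H_B^+$. By induction on $l$, every $y\in\mathcal Y_B$ satisfies $A^ly=A_B^{\,l}y$ for $0\le l\le m$.

Let $T$ be the direct sum of the $A_B$. Any $x^+\in\bigoplus_B\calW_B^+$ can be written as $x^+=\varphi(T)y$ with $y\in\bigoplus_B\mathcal Y_B$. Then $x^+=\varphi(A)y$ and $\psi(A)y=\psi(T)y$. Applying~\eqref{eq:zolo} first to $A$ and then to $T$, we obtain
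\[
\|\Pi_{\le0}(A)x^+\|_2\le Z\|\psi(A)y\|_2=Z\|\psi(T)y\|_2\le Z\|\varphi(T)y\|_2=Z\|x^+\|_2 .
\]
The same construction for $-A$ gives subspaces $\calW_B^-$, of codimension at most $mr_B$ in the invariant subspace of $A_B$ for $[-\tau,-t]$, such that $\|(I-\Pi)x^-\|_2\le Z\|x^-\|_2$ for all $x^-\in\bigoplus_B\calW_B^-$.

Let $\calU_B$ be the orthogonal complement of $\calW_B^+\oplus\calW_B^-$ in $\R^B$. It satisfies the dimension bound. A vector $x$ as in the statement splits orthogonally into $x^++x^-$, and $\sum_B\Pi_{<0}(A_B)x_B=x^-$. Therefore
\[
\|\Pi x-x^-\|_2^2=\|\Pi x^+\|_2^2+\|(I-\Pi)x^-\|_2^2\le Z^2\|x\|_2^2 .\qedhere
\]
\end{proof}

Apart from boundary effects, disjoint diagonal blocks have to share the small eigenvalues of $A$ among them.

\begin{lemma}\label{lem:count}
For every family $\mathcal B$ of disjoint index sets and every $t>0$,
\[
\sum_{B\in\mathcal B}\big(N_{A_B}(t)-r_B\big)\le N_A(t).
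\]
\end{lemma}

\begin{proof}
Intersect the invariant subspace of $A_B$ for $(-t,t)$ with the kernel of $A(B^c,B)$. The intersection has dimension at least $N_{A_B}(t)-r_B$, and $A$ acts on it as $A_B$. Hence $\|Ay\|_2<t\|y\|_2$ for all nonzero $y$ in the direct sum of these intersections. The claim follows from the min-max principle for $A^2$.
\end{proof}

\subsection{Decay of the off-diagonal singular values}

We can now prove the main result. Part (a) is a routine combination of~\cite{BT} with deflation. We include it because its case $j=0$ implies~\eqref{eq:KS}. Part (b) has the same asymptotic rate but involves only one diagonal block; the other diagonal block may have any norm and any spectrum. Part (c) is the bound~\eqref{eq:intro}, since $\Delta_k=2k\log(16/g_k)$ for $b+2k\le n$.

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$ be symmetric, nonsingular and $b$-banded, let $\Pi=\Pi_{<0}(A)$, and let $j,m\ge0$ and $k\ge1$ be integers.
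\begin{enumerate}
\item[(a)] If $j<n$, every off-diagonal block satisfies
\[
\sigma_{j+2mb+1}(\Pi|_{\off})\le2\exp\bigg(-\frac{\pi^2m}{\log(4\kappa_j(A))}\bigg).
\]
\item[(b)] For every index set $B$ with $j<|B|$ and $\kappa_j(A_B)<\infty$,
\[
\sigma_{j+2mr_B+1}\big(\Pi(B^c,B)\big)\le4\exp\bigg(-\frac{\pi^2m}{\log(16\kappa_j(A_B))}\bigg).
\]
\item[(c)] With $\Delta_k$ and $K_1$ from~\eqref{eq:means}, every off-diagonal block satisfies
\[
\sigma_{k+4b}(\Pi|_{\off})\le4\exp\bigg(-\frac{\pi^2k^2}{2b\Delta_k}\bigg)\le4\exp\bigg(-\frac{\pi^2k^2}{2bnK_1}\bigg).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\|A\|_2=1$. In (a) and (c) it suffices to treat $\Pi|_{\off}=\Pi(B^c,B)$ with $B=\{1,\ldots,h\}$.

(a) Let $S$ be the orthogonal projector onto $\R^B$ and $X=(I-\Pi)S\Pi$. Then $X^TX=\Pi S\Pi-(\Pi S\Pi)^2$. As $\Pi S\Pi$ and $S\Pi S$ have the same nonzero eigenvalues,~\eqref{eq:cs} shows that $X$ and $\Pi(B^c,B)$ have the same nonzero singular values. Put $t=1/\kappa_j(A)$. Let $V_\pm$ contain orthonormal eigenvectors of $A$ for the eigenvalues $\lambda$ with $\pm\lambda\ge t$, and let $\Lambda_\pm=V_\pm^TAV_\pm$. At most $j$ eigenvectors are left out. Hence, with $X_0=V_+^TXV_-=V_+^TSV_-$, the matrix $X-V_+X_0V_-^T$ has rank at most $j$. Moreover, $\|X_0\|_2\le1/2$, and
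\[
\Lambda_+X_0-X_0\Lambda_-=V_+^T(AS-SA)V_-
\]
has rank at most $2b$. Now apply~\eqref{eq:displ} and~\eqref{eq:zsym}.

(b) We use Lemma~\ref{lem:local} with $\mathcal B=\{B\}$. The vector $\Pi_{<0}(A_B)x$ vanishes on $B^c$, so $\|\Pi(B^c,B)x\|_2\le Z\|x\|_2$ for all $x\in\R^B$ orthogonal to $\calU_B$. Thus
\begin{equation}\label{eq:localrank}
\#\big\{i:\ \sigma_i(\Pi(B^c,B))>Z\big\}\le N_{A_B}(t)+2mr_B,
\end{equation}
with $Z$ as in~\eqref{eq:zolo}. The choice $\tau=\|A_B\|_2$, $t=\tau/\kappa_j(A_B)$ gives $N_{A_B}(t)\le j$ and proves (b).

(c) Put $\epsilon=4\exp(-\pi^2k^2/(2b\Delta_k))$ and
\[
\beta=\frac{2b}{\pi^2}\log\frac4\epsilon=\frac{k^2}{\Delta_k}.
\]
Suppose that $\sigma_{k+4b}(\Pi(B^c,B))>\epsilon$. Then $k+4b\le n/2$, so the sum $\Delta_k$ has $2k$ terms.

Let $s\ge\log16$, and choose $\tau=1$, $t=16e^{-s}$ and $m=\lceil s\log(4/\epsilon)/\pi^2\rceil$. Then $Z\le\epsilon$ and $2mb\le\beta s+2b$. We apply~\eqref{eq:localrank} to $B$ and to $B^c$; the two blocks concerned are transposes of each other. Adding the two inequalities and using Lemma~\ref{lem:count} and~\eqref{eq:nu}, we find
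\[
2(k+4b)\le N_{A_B}(t)+N_{A_{B^c}}(t)+2\beta s+4b\le\nu(s)+2\beta s+7b .
\]
Hence $\nu(s)>2(k-\beta s)$. This also holds for $0<s<\log16$, where $\nu(s)=n-b>2k$. Since the $d_j$ are nonincreasing, we arrive at the contradiction
\[
\Delta_k=\int_0^\infty\min\{\nu(s),2k\}\,ds>\int_0^{k/\beta}2(k-\beta s)\,ds=\frac{k^2}\beta=\Delta_k .
\]
The second inequality in (c) follows from $\Delta_k\le nK_1$.
\end{proof}

Part (c) and Lemma~\ref{lem:means} immediately give rank bounds in which the gap does not appear.

\begin{corollary}\label{cor:rank}
Let $A$ be symmetric and $b$-banded, let $\mu$ not be an eigenvalue, and let $0<\epsilon<1$. Every off-diagonal block of $\Pi_{<\mu}(A)$ has $\epsilon$-rank at most
\[
4b+\frac1\pi\sqrt{2bnK\log(4/\epsilon)},\qquad K=K_1(A-\mu I).
\]
One may replace $K$ by $\log(32\gamma)$ if $|a_{i+b,i}|\ge\|A\|_2/\gamma>0$ for all $i$, and by $\log(16\|A\|_2)$ if $\mu=0$ and $A$ has integer entries.
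\end{corollary}

The restriction $|\mu|\le\|A\|_2$ of Lemma~\ref{lem:means}(ii) is not needed here, because otherwise the projector is $0$ or $I$.

\section{Memory requirements}\label{sec:memory}

Ranks of order $\sqrt n$ are expensive in the HODLR format. By Lemma~\ref{lem:count}, however, only a few clusters on each level can need a large rank, and the HSS format is able to exploit this.

\subsection{Nested bases}

The subspaces from Lemma~\ref{lem:local} are not nested across levels. The next lemma repairs this without increasing their dimensions. It uses a telescopic decomposition of the kind studied in~\cite{CKR}.

\begin{lemma}\label{lem:nest}
For $\ell=0,\ldots,p-1$, let $P_\ell$ be symmetric and block diagonal with respect to the clusters of level $\ell$, and let a subspace $\calU_B\subset\R^B$ be given for each of these clusters. Suppose that $\|(\Pi-P_\ell)x\|_2\le\epsilon_\ell\|x\|_2$ whenever $x$ is orthogonal to all $\calU_B$ of level $\ell$. Then there is a symmetric matrix $M$ with $\rank M(B,B^c)\le\dim\calU_B$ for all these clusters and
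\[
\|\Pi-M\|_2\le2\Big(\sum_\ell\epsilon_\ell^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
On level $p$ put $\calU_B=\{0\}$, $P_p=\Pi$ and $\epsilon_p=0$. Starting from $E_{-1}=I$, define $\calV_B=E_{\ell-1}\calU_B$ for the clusters of level $\ell$, and let $E_\ell$ be the orthogonal projector onto the sum of these spaces. By induction, $\calV_B\subset\R^B$, and $E_\ell$ is block diagonal with respect to level $\ell$. The ranges of the $E_\ell$ decrease, and $E_p=0$. Thus the matrices $F_\ell=E_{\ell-1}-E_\ell$ are mutually orthogonal projectors with sum $I$.

For $u\in\calU_B$ on level $\ell$ we have $E_\ell u=E_\ell E_{\ell-1}u=E_{\ell-1}u$, that is, $F_\ell u=0$. The hypothesis therefore gives $\|(\Pi-P_\ell)F_\ell\|_2\le\epsilon_\ell$. Define
\[
M=\sum_{\ell=0}^p\big(E_{\ell-1}P_\ell E_{\ell-1}-E_\ell P_\ell E_\ell\big).
\]
With $\Pi$ in place of every $P_\ell$, this sum telescopes to $\Pi$. It follows that
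\[
\Pi-M=\sum_{\ell=0}^pE_{\ell-1}(\Pi-P_\ell)F_\ell+\Big(\sum_{\ell=0}^pE_\ell(\Pi-P_\ell)F_\ell\Big)^T .
\]
Each of the two sums maps a unit vector $x$ to a vector of norm at most $\sum_\ell\epsilon_\ell\|F_\ell x\|_2\le(\sum_\ell\epsilon_\ell^2)^{1/2}$. This proves the error bound.

Finally, let $B$ have level $\ell$. The terms of $M$ with index at most $\ell$ are block diagonal with respect to level $\ell$ and do not contribute to $M(B,B^c)$. The ranges of the other terms lie in the range of $E_\ell$. Hence the range of $M(B,B^c)$ lies in $\calV_B$.
\end{proof}

\subsection{Memory in terms of logarithmic means}

Ranks that grow with the cluster size are a known way to reach linear complexity for integral operators~\cite{Sauter}. Here we also adapt the rank of each cluster to the number of small eigenvalues of its diagonal block.

\begin{theorem}\label{thm:memory}
Let $A$ be symmetric, nonsingular and $b$-banded of order $n=2^p$. Let $0<\epsilon<1$ and $1<q\le2$. Then there is a symmetric matrix $M$ with $\|\Pi_{<0}(A)-M\|_2\le\epsilon$ and
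\[
\mem(M)\le C\,\frac{bnK_q}{q-1}\,\log\frac{16}{(q-1)\epsilon},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Assume $\|A\|_2=1$, and put $\theta=q-1$, $K=K_q$ and $\omega=\log(16/(\theta\epsilon))$. Both $K$ and $\omega$ are at least $\log16$, so $K\omega>4$. Let $L_0$ be the power of two with $bK\omega\le L_0<2bK\omega$. We construct the data required by Lemma~\ref{lem:nest}.

For clusters with $|B|\le L_0$ we take $\calU_B=\R^B$, $P_\ell=0$ and $\epsilon_\ell=0$. Together, these levels contribute at most $2nL_0\le4bnK\omega$ to $\sum_B(\dim\calU_B)^2$.

Now fix a level $\ell<p$ with $2^\ell=2^iL_0$, $i\ge1$. Let $P_\ell$ be the direct sum of the projectors $\Pi_{<0}(A_B)$ on this level. For $j\ge0$ put $s_j=2^jK$ and $t_j=16e^{-s_j}\le1$. The \emph{class} of a cluster $B$ is the smallest $j\ge0$ with
\[
N_{A_B}(t_j)\le4b\omega s_j .
\]
Because $|B|<4b\omega s_{i-1}$, only the classes $0,\ldots,i-1$ occur. We obtain the spaces $\calU_B$ by applying Lemma~\ref{lem:local} to the family of clusters of class $j$, with
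\[
\tau=1,\qquad t=t_j,\qquad m=\big\lceil s_j\log(16i^2/\epsilon)/\pi^2\big\rceil .
\]

\emph{Error.} The error factor in Lemma~\ref{lem:local} is at most $\epsilon/(4i^2)$ for each class. Splitting a vector according to the $i$ classes and using the Cauchy--Schwarz inequality, we see that the hypothesis of Lemma~\ref{lem:nest} holds with $\epsilon_\ell=\epsilon/(4i^{3/2})$. The total error is at most $\frac\epsilon2(\sum_{i\ge1}i^{-3})^{1/2}<\epsilon$.

\emph{Ranks.} We have $\log(16i^2/\epsilon)\le2\omega+2\log(\theta i)\le2\omega(1+\theta i)$. Since $r_B\le2b$, a cluster of class $j$ satisfies
\begin{equation}\label{eq:dim}
\dim\calU_B\le4b\omega s_j+4bm\le6b\omega(1+\theta i)s_j .
\end{equation}

\emph{Number of clusters.} Let $n_j$ be the number of clusters of class $j$ on our level. There are $n/(2^iL_0)$ clusters in all, so
\begin{equation}\label{eq:low}
\sum_{j\le i/3}n_js_j^2\le\frac n{2^iL_0}\,2^{2i/3}K^2\le\frac{nK}{b\omega}\,2^{-i/3}.
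\end{equation}
A cluster of class $j\ge1$ has $N_{A_B}(t_{j-1})>2b\omega s_j$. Lemma~\ref{lem:count} and~\eqref{eq:nu} give $n_j(2b\omega s_j-2b)\le\nu(s_{j-1})+b$. As $\omega s_j>3$, this implies $n_jb\omega s_j\le\nu(s_{j-1})$. Summing a geometric series, we also have
\[
\sum_{j\ge1}2^{jq}\nu(s_{j-1})=\sum_{l=b}^{n-1}\ \sum_{j\ge1:\ 2^j<2d_l/K}2^{jq}\le2\sum_{l=b}^{n-1}\Big(\frac{2d_l}K\Big)^q\le8n .
\]
Consequently,
\begin{equation}\label{eq:high}
\sum_{j>i/3}n_js_j^2\le\frac K{b\omega}\sum_{j>i/3}2^{-j\theta}\,2^{jq}\nu(s_{j-1})\le\frac{8nK}{b\omega}\,2^{-\theta i/3}.
\end{equation}

By~\eqref{eq:dim}--\eqref{eq:high}, the level contributes at most $324\,bnK\omega\,(1+\theta i)^22^{-\theta i/3}$ to $\sum_B(\dim\calU_B)^2$. The theorem follows because $\sum_{i\ge1}(1+\theta i)^22^{-\theta i/3}=\calO(1/\theta)$ uniformly for $0<\theta\le1$.
\end{proof}

\begin{corollary}\label{cor:memory}
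Let $A$ be symmetric and $b$-banded of order $n=2^p$, and let $0<\epsilon,\delta<1$. The projector $\Pi_{<\mu}(A)$ has an HSS approximation with error at most $\epsilon$ in the spectral norm and with the following memory, up to an absolute constant:
\begin{enumerate}
\item[(i)] $bn\log(23/\delta)\log(16/\epsilon)$, if $\|A\|_2\le1$ and $\mu\in[-1,1]$ lies outside a set of measure at most $\delta$ that depends only on $A$ and $\delta$;
\item[(ii)] $K\,bn\,p\log(16p/\epsilon)$, for every $\mu$ that is not an eigenvalue, with any of the values of $K$ allowed in Corollary~\ref{cor:rank}.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $q=2$ and use Lemma~\ref{lem:means}(iii). For (ii), take $q=1+1/p$. Then $K_q\le n^{1-1/q}K_1\le2K_1$.
\end{proof}

\subsection{Comparison to bounds based on the gap}

With ranks chosen uniformly from~\eqref{eq:KS}, the memory bound contains the factor $|\log\gap|$, in the HODLR format as well as in the HSS format. Theorem~\ref{thm:memory} with $q=2$ replaces this factor by $K_2$. It is never larger than $\log(16/\gap)$ and can be much smaller.

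\begin{example}
The shifted one-dimensional Laplacian has eigenvalues $-2\cos\frac{l\pi}{n+1}$, $l=1,\ldots,n$. For even $n$ their moduli are $2\sin\frac{(2l-1)\pi}{2(n+1)}$, $l=1,\ldots,n/2$, each taken twice. The gap is of order $1/n$, and the HODLR memory reported in~\cite{KS} grows like $n\log^2n$. On the other hand, $\kappa_j(A)\le(n+1)/j$ for $j\ge1$, so $K_2=\calO(1)$. Theorem~\ref{thm:memory} gives $\calO(n\log(16/\epsilon))$ memory.
\end{example}

\begin{example}
Consider tridiagonal matrices of even order with zero diagonal and off-diagonal entries in $\{1,2\}$. Their gap can be exponentially small. Indeed, for the off-diagonal $1,2,1,\ldots,2,1$, the vector $u$ with $u_{2i-1}=(-1/2)^{i-1}$ and $u_{2i}=0$ has $\|Au\|_2=2^{1-n/2}$. So for this class as a whole,~\eqref{eq:KS} guarantees nothing better than rank $\calO(n)$ and memory $\calO(n^2)$. At fixed accuracy, Corollaries~\ref{cor:rank} and~\ref{cor:memory} give rank $\calO(\sqrt n)$ and memory $\calO(n\log n\log\log n)$ for every member of the class.
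\end{example}

\section{Sharpness of the singular value bounds}\label{sec:sharp}

\subsection{The constant in the exponent}

Our first construction has geometrically graded eigenvalues, like the nodes in Newman's approximation of $|x|$~\cite{Newman}. It is related to the chains with exponentially decaying couplings in~\cite{VRL}.

\begin{theorem}\label{thm:sharp}
Let $b,N\ge1$ and $0<\eta\le2\pi$. There is a symmetric nonsingular $b$-banded matrix of order $n=2Nb$ and norm one such that, for $B=\{1,\ldots,Nb\}$,
\[
\sum_{j=0}^{n-1}d_j\le b\,(\eta N^2+2N\log16),\qquad
\sigma_{Nb}\big(\Pi(B^c,B)\big)\ge\frac12\,e^{-\pi^2/(2\eta)} .
\]
\end{theorem}

\begin{proof}
It suffices to construct a matrix $J$ for $b=1$ and then take $J\otimes I_b$. Let $x_j=e^{-(j-1)\eta}$ for $j=1,\ldots,N$, and put
\[
\Omega(x)=\prod_{j=1}^N(x-x_j),\qquad w_j=\frac1{|\Omega(-x_j)\Omega'(x_j)|}.
\]
Let $J$ be the Jacobi matrix of the measure $\sum_jw_j(\delta_{x_j}+\delta_{-x_j})$, that is, the matrix of multiplication by $x$ in the basis of orthonormal polynomials. Its eigenvalues are $\pm x_j$, which gives the first inequality.

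In the eigenbasis of $J$, a polynomial $f$ has coordinates $\sqrt{w_j}f(x_j)$ and $\sqrt{w_j}f(-x_j)$, and $\Pi$ selects the second group. The space $\R^B$ consists of the polynomials of degree less than $N$. By Lagrange interpolation, it is the graph $\{(v,Gv):v\in\R^N\}$ of the matrix with entries
\[
G_{ij}=-\sqrt{\frac{w_i}{w_j}}\,\frac{\Omega(-x_i)}{\Omega'(x_j)(x_i+x_j)} .
\]
Hence $\Pi(B,B)$ has eigenvalues $g^2/(1+g^2)$, where $g$ runs through the singular values of $G$. By~\eqref{eq:cs}, the singular values of $\Pi(B^c,B)$ are $1/(g+g^{-1})$. The matrix $G$ represents the involution $f(x)\mapsto f(-x)$, so $G^{-1}=G$. Both $g$ and $g^{-1}$ are therefore at most $\|G\|_2$, and it remains to prove $\|G\|_2\le e^{\pi^2/(2\eta)}$.

Our choice of weights gives $|G_{ij}|=u_iu_j/(x_i+x_j)$ with
\[
u_j^2=\Big|\frac{\Omega(-x_j)}{\Omega'(x_j)}\Big|=2x_j\prod_{l\ne j}\coth\frac{|l-j|\eta}2\le\frac{2x_j}{\Theta^2},\qquad
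\Theta:=\prod_{l=1}^\infty\tanh\frac{l\eta}2 .
\]
Thus $|G_{ij}|\le\Theta^{-2}/\cosh((i-j)\eta/2)$. Comparing row and column sums with an integral, we get $\|G\|_2\le\Theta^{-2}(1+2\pi/\eta)$. Gauss's product formula for the theta function and Poisson summation yield
\[
\Theta=\sum_{l\in\mathbb Z}(-1)^le^{-\eta l^2}=\sqrt{\frac\pi\eta}\,\sum_{l\in\mathbb Z}e^{-\pi^2(l+1/2)^2/\eta}\ge2\sqrt{\frac\pi\eta}\,e^{-\pi^2/(4\eta)} .
\]
It follows that $\|G\|_2\le\big(\frac\eta{4\pi}+\frac12\big)e^{\pi^2/(2\eta)}\le e^{\pi^2/(2\eta)}$.
\end{proof}

Apply Theorem~\ref{thm:main}(c) to these matrices with $N\ge5$ and $k=(N-4)b$. The resulting upper bound on $\sigma_{Nb}$ is at most
\[
4\exp\bigg(-\frac{\pi^2(N-4)^2}{2(\eta N^2+2N\log16)}\bigg),
\]
which tends to $4e^{-\pi^2/(2\eta)}$ as $N\to\infty$. So the bound is attained up to a factor $8+o(1)$, for every $b$ and every $\eta\le2\pi$. Letting $\eta\to0$ shows that the constant $\pi^2/2$ cannot be increased, even if the prefactor $4$ is replaced by a larger constant.

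\begin{remark}
For even $n\ge8$, take $N=\lfloor\min\{n/2,\sqrt{n/\eta}\}\rfloor$ and pad $J$ on both sides to the tridiagonal matrix $\diag(I,J,I)$ of order $n$. It has $K_1\le1+\log16$, and an off-diagonal block of its projector has $N$ singular values of size at least $\frac12e^{-\pi^2/(2\eta)}$. Among tridiagonal matrices with bounded $K_1$, the worst $\epsilon$-rank for small $\epsilon$ is thus of order $\min\{n,\sqrt{n\log(1/\epsilon)}\}$, jointly in $n$ and $\epsilon$.
\end{remark}

\subsection{Matrices with entries $0$, $1$ and $2$}

The preceding matrices need not satisfy either entrywise condition in Corollary~\ref{cor:rank}. We now show that the order $\sqrt n$ is attained even when both conditions hold. We make no attempt to optimize the constants.

\begin{theorem}\label{thm:sqrt}
For every $n\ge16$ divisible by $4$, there is a nonsingular symmetric tridiagonal matrix of order $n$, with zero diagonal and off-diagonal entries in $\{1,2\}$, such that $\Pi(B^c,B)$ for $B=\{1,\ldots,n/2\}$ has at least $\sqrt n/200$ singular values larger than $10^{-7}$.
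\end{theorem}

\begin{proof}
Let $z_1=0,z_2,z_3,\ldots$ be the walk on the integers with steps $\pm1$ that performs the excursions $0\to j\to-j\to0$ for $j=1,2,\ldots$ in turn. Put
\[
c_{2i-1}=4^{z_i},\qquad c_{2i}=4^{-\max\{z_i,z_{i+1}\}},\qquad a_l=(c_lc_{l+1})^{-1/2}\in\{1,2\}.
\]
Let $h=n/2$, and let $T$ be tridiagonal of order $h$ with zero diagonal and off-diagonal $a_1,\ldots,a_{h-1}$. Let $A$ have zero diagonal and off-diagonal $a_{h-1},\ldots,a_1,1,a_1,\ldots,a_{h-1}$. Its order is even and its off-diagonal entries are nonzero, so it is nonsingular. Reversing the first $h$ indices does not affect the singular values in question, and we may work with
\[
A=\begin{bmatrix}T&e_1e_1^T\\e_1e_1^T&T\end{bmatrix}.
\]
Write $\Pi_{21}=\Pi(B^c,B)$ and $\sigma_i=\sigma_i(\Pi_{21})$.

\emph{A trace formula.} For $y>0$ let $R=(T-\iu yI)^{-1}$. Successive Schur complements, together with $c_1=1$ and $a_l^2c_lc_{l+1}=1$, show that $e_1^TRe_1=\iu f_1$, where
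\begin{equation}\label{eq:cf}
f_l=\frac1{c_ly+f_{l+1}}\quad(1\le l\le h),\qquad f_{h+1}=0 .
\end{equation}
The off-diagonal block of $(A-\iu yI)^{-1}$ is half the difference of the resolvents of $T+e_1e_1^T$ and $T-e_1e_1^T$. By the Sherman--Morrison formula it equals $-Re_1e_1^TR/(1+f_1^2)$. From $\Pi=\frac12I-\frac1\pi\int_0^\infty\Re\,(A-\iu yI)^{-1}dy$, with the real part taken entrywise, we obtain
\[
\Pi_{21}=\frac1\pi\int_0^\infty\frac{\Re\,(R\,e_1e_1^TR)}{1+f_1^2}\,dy .
\]
The matrix $\Sigma=\diag(1,-1,1,\ldots)$ satisfies $\Sigma T=-T\Sigma$ and hence $\Sigma R=-R^*\Sigma$. Using $R-R^*=2\iu yRR^*$, we find $\trace(\Sigma R\,e_1e_1^TR)=-e_1^TRR^*e_1=-f_1/y$. Therefore
\begin{equation}\label{eq:trace}
\sum_i\sigma_i\ge|\trace(\Sigma\,\Pi_{21})|=\frac1\pi\int_0^\infty\frac1{f_1+1/f_1}\,\frac{dy}y .
\end{equation}

\emph{The continued fraction.} We use an estimate of a type known for Krein strings~\cite{Kasahara}. If $l\le l'\le h$ and $l'-l$ is even, then
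\begin{equation}\label{eq:string}
f_l\le y\,(c_{l+1}+c_{l+3}+\cdots+c_{l'-1})+\frac1{y\,(c_l+c_{l+2}+\cdots+c_{l'})}.
\end{equation}
For $l=l'$ this is clear from~\eqref{eq:cf}. For $l<l'$ we have $f_l=\phi(c_{l+1}y+f_{l+2})$ with $\phi(x)=x/(1+c_lyx)$. Since $0\le\phi'\le1$ on $[0,\infty)$, it holds that $\phi(X+1/Y)\le X+1/(Y+c_ly)$ for $X,Y>0$. So~\eqref{eq:string} follows by downward induction on $l$.

The first $j$ excursions take $L=2j(j+1)$ steps. Let $Q$ be the largest integer with $4Q(Q+1)\le h$. Then $Q\ge1$ and $n<8(Q+1)(Q+2)\le48Q^2$, so $Q\ge\sqrt n/7$. For $1\le j\le Q$ put
\[
\alpha=\sum_{i=1}^Lc_{2i-1},\qquad\alpha'=\sum_{i=1}^Lc_{2i}.
\]
Excursion $j$ starts one or two steps at each integer in $[-j,j]$, and it crosses each edge of this interval twice. Summing geometric series gives $4^j\le\alpha\le4^{j+1}$ and $4^j/2\le\alpha'\le4^j$. Now use~\eqref{eq:string} with $(l,l')=(1,2L-1)$ and $(2,2L)$, and recall that $1/f_1=c_1y+f_2$. For $y=u4^{-j}$ with $1/4\le u\le1$, this gives
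\[
f_1+\frac1{f_1}\le y\alpha'+\frac1{y\alpha}+y\alpha+\frac1{y\alpha'}\le5u+\frac3u\le14 .
\]
These values of $y$ cover $[4^{-Q-1},4^{-1}]$, and~\eqref{eq:trace} yields
\[
\sum_i\sigma_i\ge\frac{Q\log4}{14\pi}\ge\frac Q{32}\ge\frac{\sqrt n}{224}.
\]

\emph{Counting singular values.} Since $\|A\|_2\le4$, Lemma~\ref{lem:means}(i) gives $K_1\le\log64$. Theorem~\ref{thm:main}(c) then gives $\sigma_{k+4}\le4e^{-k^2/n}$, and hence $\sum_i\sqrt{\sigma_i}\le4+\sqrt{2\pi n}\le4\sqrt n$. If $\rho$ singular values exceed $\epsilon=10^{-7}$, then
\[
\frac{\sqrt n}{224}\le\sum_i\sigma_i\le\frac\rho2+4\sqrt{\epsilon n},
\]
which implies $\rho\ge\sqrt n/200$.
\end{proof}

These matrices separate the two formats. For $n=2^p$, the top-level factors of any HODLR approximation with error at most $10^{-7}$ contain at least $n^{3/2}/200$ entries. By Corollary~\ref{cor:memory}(ii), the HSS format reaches the same accuracy with $\calO(n\log n\log\log n)$ memory.

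\begin{remark}
The entanglement entropy of free fermions across a cut is the sum of the binary entropies of the eigenvalues of $\Pi(B,B)$. By~\eqref{eq:cs}, it lies between constant multiples of $\sum_i\sigma_i^2$ and $\sum_i\sigma_i$. Theorems~\ref{thm:main} and~\ref{thm:sqrt} thus show that its largest possible order is $\sqrt n$ for nonsingular tridiagonal matrices with diagonal entries in $[-2,2]$ and off-diagonal entries in $[1,2]$. Growth of this order was found in~\cite{Alba}, by renormalization arguments and numerical experiments, for random chains with exponentially decaying couplings.
\end{remark}

\section{Conclusion}

The compressibility of the spectral projector of a banded matrix can be bounded by logarithmic averages of the distances between the eigenvalues and the splitting point. The resulting singular value bound has the optimal constant in its exponent. Under simple conditions on the entries it gives ranks of order $\sqrt n$ and almost linear HSS memory, whatever the gap. For any banded matrix, linear memory suffices at most splitting points.

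We do not know whether the factor $\log n\log\log n$ in Corollary~\ref{cor:memory}(ii) is necessary, and Theorem~\ref{thm:sqrt} does not address the dependence on $\epsilon$ for matrices with entries $0,1,2$. It also remains open whether the approximants of Theorem~\ref{thm:memory} can be computed in time proportional to their size. Such an algorithm would have to deal with the ill-conditioning of the projector, which still depends on the gap.

\end{document}
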